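\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\hb}{\widehat\beta}
\newcommand{\WR}{\mathrm{WR}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\PSE}{\mathrm{PSE}}
\newcommand{\ADR}{\mathrm{ADR}}

\title{\bf A Short Proof of the Risk Theorem for Post Selection Shrinkage Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high-dimensional regression, a selected submodel often leaves out covariates with weak effects. Gao, Ahmed and Feng proposed to shrink a weighted ridge estimator toward the least squares fit on such a submodel. Their main theorem gives the asymptotic risks of four estimators when the sets of strong and null covariates are known. We derive all four formulas at once from the normal equations, a scalar integration by parts and the triangle inequality. No result on selection consistency or asymptotic normality is used. The argument gives a finite-sample error bound with absolute constants. It also settles the case of a growing number of weak signals, where the formulas hold if and only if one explicit bias term tends to zero. Two examples show that neither this condition nor the knowledge of the null set can be removed.
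\end{abstract}

\noindent{\it Keywords:} Asymptotic risk; Positive-part shrinkage; Post selection; Ridge regression; Stein's identity.

\section{Introduction}

Regression problems with more covariates than observations are usually handled by selecting a small submodel. Consider the fixed design model
\begin{equation}\label{model}
y=X_1\beta_1^*+X_2\beta_2^*+X_3\beta_3^*+\varepsilon,\qquad y\in\mathbb R^n,
\end{equation}
in which the $p_n$ covariates fall into sets $S_1$, $S_2$ and $S_3$ with strong, weak and zero effects. A method such as the Lasso (Tibshirani, 1996) may find $S_1$, but it tends to discard $S_2$ along with $S_3$. Least squares on the selected set is then biased.

Gao, Ahmed and Feng (2017), referred to below as GAF, combine this restricted estimator (RE) with a weighted ridge estimator (WR). Following James and Stein (1961), they form a shrinkage estimator (SE) and its positive-part version (PSE). Their main result, Theorem 3, gives the asymptotic risk of a linear combination of each of the four. (All statement numbers refer to the arXiv version.) As declared in their Section 4.2, the risk analysis treats $S_1$ and $S_3$ as known. We work in the same setting.

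The proof in GAF passes through a selection theorem and an asymptotic normality theorem. It then expands the risks of RE and SE separately, using a partitioned inverse identity and Stein's lemma for block matrices. The case of PSE is left as similar, and convergence of second moments is inferred from convergence in distribution. We know of no other proof of the theorem.

Without the ridge penalty, the ingredients are classical. Magnus and Durbin (1999) and Danilov and Magnus (2004) reduce the risk of an average of restricted and unrestricted least squares fits to a normal mean problem, and we use their orthogonal decomposition. The integration by parts is that of Stein (1981). Huber and Leeb (2012, Proposition 1) apply it coordinatewise to the James--Stein estimator under a general quadratic loss. Risks in a single direction are studied by Rao and Shinozaki (1978) and De Luca and Magnus (2021). For ridge estimators, Y\"uzba\c{s}{\i}, Arashi and Ahmed (2017) treat several shrinkage rules through one weight function, as we do. Their weights depend on a least squares statistic, and their calculation uses the identities of Judge and Bock (1978). Y\"uzba\c{s}{\i} (2026) studies a different rule, based on sample splitting and a maximum statistic.

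In GAF the ridge penalty enters the random weight as well as the estimator. Our observation is that this changes the weight only by a factor close to one, for every sample. The paper makes two contributions.
\begin{itemize}
\item[] 1. We give one short finite-sample argument for all four formulas. It compares second moments directly, so it needs no limiting distribution and no uniform integrability argument for the estimators.
\item[] 2. We determine exactly when the formulas remain valid as $|S_2|$ grows, and we correct the accompanying condition for risk dominance.
\end{itemize}

Section 2 fixes the notation and Section 3 defines the estimators. Section 4 states the results, Section 5 gives two examples on their scope, and Section 6 concludes. The proofs are collected in the Appendix.

\section{Model description and notation}

\subsection{Signal strength}

GAF impose the following conditions in their risk theorem. We keep their labels.
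\begin{itemize}
\item[] {\bf (A1)} $\min_{j\in S_1}|\beta_j^*|>c_0\sqrt{(\log p_n)/n}$ for a constant $c_0>0$.
\item[] {\bf (A2$''$)} $\beta_2^*=\delta/\sqrt n$, and the entries of $\delta$ are bounded by a constant.
\item[] {\bf (A3)} $\beta_3^*=0$.
\end{itemize}
Throughout, $k=|S_2|\ge3$, as their shrinkage rule requires. We measure $y$ and $\beta^*$ in units of the error standard deviation, so that $\sigma=1$. In other units, $\delta$ is to be replaced by $\delta/\sigma$ in the risk formulas.

\subsection{Further notation}

Let $Z=(X_1,X_2)$, and suppose that $\Sigma_n=Z'Z/n$ is nonsingular, with blocks $\Sigma_{nij}=X_i'X_j/n$. Put
\[
M_1=I-X_1(X_1'X_1)^{-1}X_1',\qquad G=\Sigma_{n22.1}=X_2'M_1X_2/n,
\]
and define $\Sigma_{n11.2}$ by exchanging the indices. Thus $\Sigma_{n11.2}^{-1}$ and $G^{-1}$ are the diagonal blocks of $\Sigma_n^{-1}$. For a nonzero vector $d_1\in\mathbb R^{|S_1|}$, which may depend on $n$, let
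\[
d_2=\Sigma_{n21}\Sigma_{n11}^{-1}d_1,\quad
s_1^2=d_1'\Sigma_{n11.2}^{-1}d_1,\quad
s_2^2=d_2'G^{-1}d_2,\quad
c_n=\frac{d_1'\Sigma_{n11}^{-1}d_1}{s_1^2}.
\]
For $x\in\mathbb R^k$ define
\[
t(x)=x'Gx,\qquad q(x)=(d_2'x)^2/s_2^2,
\]
and write $\Delta_n=t(\delta)$ and $\Delta_{d,n}=q(\delta)$. If $d_2=0$, then $c_n=1$ and we set $q=0$. The Euclidean norm is $\|\cdot\|$, and $\|Y\|_{L^2}=(EY^2)^{1/2}$.

\section{Post selection shrinkage estimators}

\subsection{Weighted ridge estimation}

The restricted estimator is $\hb_1^{\RE}=(X_1'X_1)^{-1}X_1'y$. With $S_1$ known and $S_3$ removed, the weighted ridge estimator with penalty $r_n\ge0$ is
\begin{equation}\label{ridge}
(\hb_1^{\WR},\hb_2^{\WR})=\mathop{\rm argmin}_{\beta_1,\beta_2}
\left\{\|y-X_1\beta_1-X_2\beta_2\|^2+r_n\|\beta_2\|^2\right\}.
\end{equation}

\subsection{Shrinkage estimation}

Let $\widehat T=n(\hb_2^{\WR})'G\hb_2^{\WR}$. Each of the four estimators has the form
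\begin{equation}\label{family}
\hb_1^{\phi}=\hb_1^{\WR}-\phi(\widehat T)\,(\hb_1^{\WR}-\hb_1^{\RE}),
\end{equation}
with the respective weights
\begin{equation}\label{weights}
\phi_{\WR}=0,\quad \phi_{\RE}=1,\quad
\phi_{\SE}(t)=\frac{k-2}{t},\quad
\phi_{\PSE}(t)=\min\left\{1,\frac{k-2}{t}\right\}.
\end{equation}
In every case $\phi(t)$ is nonincreasing and $t\phi(t)$ is nondecreasing. The second property is familiar from Baranchik (1970). Together they say that
\begin{equation}\label{mono}
\phi(t)\le\phi(s)\le (t/s)\,\phi(t)\qquad\text{for }0<s\le t.
\end{equation}

\section{Asymptotic properties}

The remaining assumptions of GAF are as follows, with $U=(X_2,X_3)$.
\begin{itemize}
\item[] {\bf (B1)} $\varepsilon\sim N(0,I_n)$.
\item[] {\bf (B2)} The positive eigenvalues of $U'M_1U$ are at least a constant multiple of $n^\eta$, where $\tau<\eta\le1$ and $0<\tau<1/2$.
\item[] {\bf (B3)} $\log p_n=O(n^\nu)$, where $0<\nu<1$.
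\item[] {\bf (B4)} $\Sigma_n$ converges to a positive definite matrix $\Sigma$.
\end{itemize}
Their tuning parameters are
\begin{equation}\label{tuning}
\begin{gathered}
r_n=c_2a_n^{-2}(\log\log n)^3\log(n\vee p_n),\qquad a_n=c_1n^{-\alpha},\\
0<\alpha<\min\{(\eta-\nu-\tau)/3,\ 1/4-\tau/2\},
\end{gathered}
\end{equation}
for positive constants $c_1$ and $c_2$. Since $2\alpha+\nu<1$, we have $r_n=o(n)$.

Read literally, (B4) fixes $|S_1|$ and $k$, while $p_n$ may grow. GAF also discuss $k\to\infty$. To cover that case we use the following version.
\begin{itemize}
\item[] {\bf (B4$'$)} The size of $\Sigma_n$ may vary with $n$, and its eigenvalues lie in a fixed interval $[\rho_1,\rho_2]\subset(0,\infty)$.
\end{itemize}

\subsection{A finite-sample risk bound}

\begin{definition}
The risk of $d_1'\hb_1^\phi$ and its asymptotic distributional risk are
\[
R_n^\phi=E\big[\{\sqrt n\,s_1^{-1}d_1'(\hb_1^\phi-\beta_1^*)\}^2\big],\qquad
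\ADR^\phi=\lim_{n\to\infty}R_n^\phi .
\]
\end{definition}

Before the limit is taken, the four expressions of GAF are
\begin{equation}\label{formulas}
\begin{aligned}
F_n^{\WR}&=1,& F_n^{\RE}&=1-(1-c_n)(1-\Delta_{d,n}),\\
F_n^{\SE}&=1-Eg_{1n}(z_n+\delta),\quad& F_n^{\PSE}&=1-Eg_{2n}(z_n+\delta),
\end{aligned}
\end{equation}
where $z_n\sim N(0,G^{-1})$ and
\begin{align*}
g_{1n}(x)&=(1-c_n)\frac{k-2}{t(x)}\left\{2-\frac{(k+2)q(x)}{t(x)}\right\},\\
g_{2n}(x)&=\begin{cases}
g_{1n}(x),&t(x)\ge k-2,\\
(1-c_n)\{2-q(x)\},&t(x)<k-2.
\end{cases}
\end{align*}
Two numbers measure the effect of the penalty:
\[
\kappa_n=\frac{r_n}{n\lambda_{\min}(G)},\qquad
b_n=\frac{r_n}{s_1}\,d_2'(nG+r_nI)^{-1}\delta .
\]
The second is the standardized bias of $d_1'\hb_1^{\WR}$.

\begin{theorem}\label{finite}
Assume (A3) and (B1), write $\delta=\sqrt n\beta_2^*$, and suppose that $\kappa_n\le1$. For each weight in \eqref{weights},
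\begin{equation}\label{bound}
\Big|\sqrt{R_n^\phi}-\sqrt{F_n^\phi}\Big|\le5|b_n|+\kappa_n\Big(8+3\sqrt{F_n^\phi}\Big).
\end{equation}
Moreover,
\begin{equation}\label{bias}
|b_n|\le\kappa_n\sqrt{\Delta_n},\qquad |R_n^{\WR}-1-b_n^2|\le2\kappa_n .
\end{equation}
\end{theorem}

\subsection{Asymptotic distributional risk analysis}

Part (i) of the next result is Theorem 3 of GAF. Part (ii) gives its exact range of validity in growing dimension.

\begin{theorem}\label{main}
Assume (A2$''$), (A3), (B1) and $r_n=o(n)$. In particular, $r_n$ may be chosen by \eqref{tuning} under (B3).

(i) Suppose that (B4) holds and $\delta$ is fixed. Suppose, as in GAF, that $c=\lim c_n$, $\Delta_d=\lim\Delta_{d,n}$ and the almost everywhere limits $g_j=\lim g_{jn}$ exist. Then, with $z\sim N(0,\Sigma_{22.1}^{-1})$,
\begin{align*}
\ADR^{\WR}&=1,& \ADR^{\RE}&=1-(1-c)(1-\Delta_d),\\
\ADR^{\SE}&=1-Eg_1(z+\delta),& \ADR^{\PSE}&=1-Eg_2(z+\delta).
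\end{align*}

(ii) Suppose that (B4$'$) holds. If $b_n\to0$, then $\ADR^\phi=\lim F_n^\phi$ for each of the four weights, whenever either limit exists in $[0,\infty]$. If $b_n\not\to0$, the formula $\ADR^{\WR}=1$ fails. A sufficient condition for $b_n\to0$ is $r_n\sqrt k=o(n)$.
\end{theorem}

In (ii) the limit stands outside the expectation because the domain of $g_{jn}$ changes with $n$. The argument of GAF relies on the rate $r_n=o(n^{1/2-\tau})$. Since $k\le n$, that rate implies our sufficient condition in every dimension. Conditions (A1) and (B2) are not needed.

\begin{remark}\label{variance}
Theorem \ref{main} remains true if $\widehat T$ is divided by a positive variance estimator $\widehat\sigma^2$ that is independent of $Z'y$ and consistent in $L^2$. An example is the residual mean square of $y$ on $Z$, when $n-|S_1|-k\to\infty$. Consistency in probability is not enough, since SE is affine in $\widehat\sigma^2$, which could have infinite variance.
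\end{remark}

We next compare the four expressions. Under Theorem \ref{main}, the weak inequalities below pass to the asymptotic risks.

\begin{corollary}\label{compare}
(i) $F_n^{\PSE}\le F_n^{\SE}$ for every $\delta$.

(ii) If $\Delta_{d,n}\le1+2\Delta_n/(k+4)$, then $F_n^{\SE}\le1$. If $c_n<1$ and $\Delta_{d,n}>1+2\Delta_n/(k+2)$, then $F_n^{\SE}>1$.

(iii) If $\delta=0$, then $c_n=F_n^{\RE}\le F_n^{\PSE}\le F_n^{\SE}=c_n+2(1-c_n)/k$.
\end{corollary}

Part (i) is the positive-part argument of Baranchik (1964). That the James--Stein rule can lose in a single direction is well known (Rao and Shinozaki, 1978).

Corollary 3 of GAF asserts dominance over WR when $\|\delta\|^2\le1$, and also when $\|\delta\|^2\le1+\Delta_n/k$. By the Cauchy--Schwarz inequality, $\Delta_{d,n}\le\Delta_n$. Hence, if $G\preceq I$, part (ii) gives the first assertion, and it gives the second for $k\ge4$. Some such normalization is necessary. For $k=3$, $G=4I$ and a unit vector $\delta$ parallel to $d_2\ne0$, we have $\Delta_{d,n}=\Delta_n=4$, and so $F_n^{\SE}>1$.

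\section{Two examples}

Let $e_1,e_2,\dots$ be orthonormal vectors in $\mathbb R^n$. In both examples $X_1=\sqrt n\,e_1$, $\beta_1^*=d_1=1$ and $\delta=(1,\dots,1)'$. The penalty is given by \eqref{tuning} with $\eta=1$, $\nu=3/5$, $\tau=1/10$ and $\alpha=1/20$.

\medskip
\noindent{\bf Example 1 (the null set must be known).}
Take $X_2=\sqrt n\,(e_2,e_3,e_4)$, and let $X_3$ consist of $n$ copies of $\sqrt n\,(e_1+e_5)$. Then $\Sigma_n=I_4$, and the positive eigenvalues of $U'M_1U$ are $n$ and $n^2$. Thus (A1), (A2$''$), (A3) and (B1)--(B4) hold.

When only $S_1$ is given, GAF fit all the columns with a ridge penalty on $S_2\cup S_3$. They estimate $S_2$ by thresholding the penalized coefficients at $a_n$, and leave the fit on $S_1$ unchanged. Here the penalized coefficients are $\sqrt n\,e_j'y/(n+r_n)$ for $j=2,3,4$, and $\sqrt n\,e_5'y/(n^2+r_n)$ throughout $S_3$. These four values are $O_P(n^{-1/2})$, so the estimate of $S_2$ is empty with probability tending to one. The remaining coefficient $\widetilde\beta_1$ satisfies
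\[
\sqrt n\,(\widetilde\beta_1-\beta_1^*)=e_1'\varepsilon-\frac{n^2}{n^2+r_n}\,e_5'\varepsilon .
\]
As $s_1=1$, its asymptotic risk is $2$, not $1$. The example also contradicts the selection and normality statements in Theorems 1 and 2 of GAF, so a proof of the risk theorem cannot rest on them as stated.

\medskip
\noindent{\bf Example 2 (the bias need not vanish when $k$ grows).}
Let $k=\lfloor n/2\rfloor$ and $\gamma_j=j^{-3/5}$. Take $\sqrt n\,(e_{j+1}+\gamma_je_1)$ as the $j$th column of $X_2$, and let $X_3$ consist of $\lceil\exp(n^{3/5})\rceil$ copies of $\sqrt n\,e_{k+2}$. Conditions (A1), (A2$''$), (A3) and (B1)--(B3) hold. The singular values of $Z/\sqrt n$ lie between $(1+\|\gamma\|)^{-1}$ and $1+\|\gamma\|$. Since $\sum_j\gamma_j^2<\infty$, (B4$'$) holds too. In fact the $\Sigma_n$ are leading blocks of one infinite matrix. We have $G=I$, $d_2=\gamma$ and $r_n\asymp n^{7/10}(\log\log n)^3$, so
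\[
b_n=\frac{r_n}{n+r_n}\cdot\frac{\sum_{j\le k}\gamma_j}{(1+\|\gamma\|^2)^{1/2}}
\asymp n^{1/10}(\log\log n)^3 .
\]
By \eqref{bias}, $R_n^{\WR}\to\infty$.

\section{Conclusion and discussion}

The four expressions \eqref{formulas} are exact risks at $r_n=0$, and they are instances of a single identity. A positive penalty changes each shrinkage weight by a factor between $1$ and $(1+\kappa_n)^2$. These two facts give the risk theorem, and they leave the bias $b_n$ as the only obstruction in growing dimension.

Like the risk analysis of GAF, our results concern a known partition of the covariates. Example 1 shows that a theory for an estimated partition needs different assumptions or different formulas. We do not provide one.

\section*{Appendix}

We begin with a moment bound. Integral representations of this kind are standard; see Bao and Kan (2013).

\begin{lemma}\label{moment}
Let $W\sim N(\mu,I_k)$ with $k\ge3$. Put $T=\|W\|^2$ and $\psi(u)=u^{k/2-2}e^{-\|\mu\|^2(1-u)/2}$. For every $v\in\mathbb R^k$,
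\begin{equation}\label{laplace}
E\frac1T=\frac12\int_0^1\psi(u)\,du,\quad
E\frac{(v'W)^2}{T^2}=\frac14\int_0^1(1-u)\{\|v\|^2+u(v'\mu)^2\}\psi(u)\,du .
\end{equation}
Each weight in \eqref{weights} satisfies $E\phi(T)\le1$ and $\|\phi(T)v'W\|_{L^2}\le\|v'W\|_{L^2}$.
\end{lemma}

\noindent{\it Proof.}
Let $u=1/(1+2s)$. Completing the square shows that $e^{-s\|w\|^2}$ times the $N(\mu,I)$ density equals $u^2\psi(u)$ times the $N(u\mu,uI)$ density. Now \eqref{laplace} follows from $T^{-1}=\int_0^\infty e^{-sT}ds$ and $T^{-2}=\int_0^\infty se^{-sT}ds$. As $\psi(u)\le u^{k/2-2}$, the two expectations are at most $1/(k-2)$ and $E(v'W)^2/\{k(k-2)\}$. This proves the last assertion for $\phi_{\SE}$. The other weights lie in $[0,1]$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{finite}}

{\it Step 1: the error.} The normal equations for \eqref{ridge} give
\[
\hb_2^{\WR}=(nG+r_nI)^{-1}X_2'M_1y,\qquad
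\hb_1^{\WR}=\hb_1^{\RE}-\Sigma_{n11}^{-1}\Sigma_{n12}\hb_2^{\WR}.
\]
Put $\mu=G^{1/2}\delta$, $h=G^{-1/2}d_2/s_1$ and $A=nG(nG+r_nI)^{-1}$, so that $(1+\kappa_n)^{-1}I\preceq A\preceq I$. Since $M_1X_1=0$, the variables
\[
\xi=\frac{d_1'\Sigma_{n11}^{-1}X_1'\varepsilon}{s_1\sqrt n}\sim N(0,c_n),\qquad
W=(nG)^{-1/2}X_2'M_1y\sim N(\mu,I_k)
\]
are independent. The standardized error of RE is $\xi+h'\mu$, and $(nG)^{1/2}\hb_2^{\WR}=AW$. Hence $\widehat T=\|AW\|^2$, and \eqref{family} yields
\begin{equation}\label{error}
L:=\sqrt n\,s_1^{-1}d_1'(\hb_1^\phi-\beta_1^*)=\xi+h'\mu-\{1-\phi(\widehat T)\}h'AW .
\end{equation}
For $\phi=0$, this has mean $h'(I-A)\mu=b_n$ and variance $c_n+\|Ah\|^2$. At $r_n=0$ it is the standardized least squares error, which has variance one. Thus $s_2^2/s_1^2=\|h\|^2=1-c_n$, and \eqref{bias} follows from the bounds on $A$.

\medskip
{\it Step 2: no penalty.} Let $T=\|W\|^2$. At $r_n=0$, the error \eqref{error} is
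\begin{equation}\label{error0}
L_0=\{\xi-h'(W-\mu)\}+\phi(T)h'W,
\end{equation}
and the term in braces is standard normal. Rotate the coordinates so that $h$ lies on the first axis, and condition on $Q=W_2^2+\dots+W_k^2>0$. The function $f(w)=w\phi(w^2+Q)$ is Lipschitz, so integration by parts gives $E[(W_1-\mu_1)f(W_1)\mid Q]=E[f'(W_1)\mid Q]$. We may average over $Q$ by Lemma \ref{moment}, because $|f'(W_1)|\le3\phi(T)$. Squaring \eqref{error0} therefore gives
\begin{equation}\label{stein}
EL_0^2=1-E\big[2(1-c_n)\phi(T)+\{4\phi'(T)-\phi(T)^2\}(h'W)^2\big].
\end{equation}
The vector $x=G^{-1/2}W$ has the law of $z_n+\delta$, and it satisfies $T=t(x)$ and $(h'W)^2=(1-c_n)q(x)$. The bracket in \eqref{stein} thus equals
\[
0,\qquad (1-c_n)\{2-q(x)\},\qquad g_{1n}(x)
\]
on the intervals where $\phi(t)$ is $0$, $1$ and $(k-2)/t$, respectively. Also $E(h'W)^2=(1-c_n)(1+\Delta_{d,n})$. So $EL_0^2=F_n^\phi$ in all four cases.

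\medskip
{\it Step 3: the penalty.} Since $\widehat T\le T\le(1+\kappa_n)^2\widehat T$ and $\kappa_n\le1$, \eqref{mono} gives
\[
0\le\phi(\widehat T)-\phi(T)\le3\kappa_n\phi(T).
\]
Let $D=h'(I-A)W$. It has mean $b_n$ and standard deviation at most $\kappa_n$. Subtracting \eqref{error0} from \eqref{error},
\begin{align*}
|L-L_0|&=\big|\{1-\phi(\widehat T)\}D+\{\phi(\widehat T)-\phi(T)\}h'W\big|\\
&\le|D|+4|\phi(T)D|+3\kappa_n|\phi(T)h'W| .
\end{align*}
Lemma \ref{moment} gives $\|\phi(T)D\|_{L^2}\le\|D\|_{L^2}\le|b_n|+\kappa_n$, and \eqref{error0} gives $\|\phi(T)h'W\|_{L^2}\le1+\|L_0\|_{L^2}$. Consequently
\[
\big|\,\|L\|_{L^2}-\|L_0\|_{L^2}\big|\le5(|b_n|+\kappa_n)+3\kappa_n(1+\|L_0\|_{L^2}),
\]
which is \eqref{bound}. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{main}}

We start with (ii). As $G^{-1}$ is a diagonal block of $\Sigma_n^{-1}$, the eigenvalues of $G$ lie in $[\rho_1,\rho_2]$. Hence $\kappa_n=O(r_n/n)\to0$ and $\Delta_n=O(k)$. The first assertion now follows from \eqref{bound}, and the other two from \eqref{bias}.

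In (i), $k$ is fixed, so (ii) applies with $b_n\to0$. It remains to move the limit inside the expectations in \eqref{formulas}. For a constant $C$ we have $|g_{jn}(x)|\le C\|x\|^{-2}$. The densities of $z_n+\delta$ are bounded by $Ce^{-\|x\|^2/C}$ and converge to that of $z+\delta$. Since $k\ge3$, dominated convergence applies. \hfill$\Box$

\bigskip
The risk theorem is now proved. The two remaining proofs concern the supplementary statements.

\bigskip
\noindent{\bf Proof of Remark \ref{variance}}

By \eqref{mono}, $|\phi(\widehat T/\widehat\sigma^2)-\phi(\widehat T)|\le|\widehat\sigma^2-1|\phi(\widehat T)$. By \eqref{error}, $\phi(\widehat T)h'AW$ is the difference between the standardized errors of $\hb_1^\phi$ and $\hb_1^{\WR}$. Independence then shows that $L$ changes in $L^2$ by at most
\[
\|\widehat\sigma^2-1\|_{L^2}\Big(\sqrt{R_n^\phi}+\sqrt{R_n^{\WR}}\Big).
\]
When $b_n\to0$, we have $R_n^{\WR}\to1$, so the limits are unchanged. The assertion for $b_n\not\to0$ concerns WR alone, which does not involve $\widehat\sigma^2$. \hfill$\Box$

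\bigskip
\noindent{\bf Proof of Corollary \ref{compare}}

(i) Let $B=\max\{(k-2)/T-1,0\}$. By \eqref{error} with $A=I$,
\[
F_n^{\SE}-F_n^{\PSE}=E[B^2(h'W)^2]+2E[B\,(h'\mu)(h'W)].
\]
We may suppose $h\ne0$. Reflection in $h^\perp$ preserves $B$ and reverses the sign of $h'W$. Of two mirror points, the one with $(h'\mu)(h'w)>0$ has the larger density. Both terms are therefore nonnegative.

(ii) Since $\|\mu\|^2=\Delta_n$, \eqref{laplace} and \eqref{stein} give
\[
1-F_n^{\SE}=\frac{(1-c_n)(k-2)}4\,J,\qquad
J=\int_0^1\{4-(k+2)(1-u)(1+u\Delta_{d,n})\}\psi(u)\,du .
\]
The function $2u(1-u^2)\psi(u)$ vanishes at $0$ and $1$. Its derivative is
\[
\{k-2-(k+2)u^2+\Delta_nu(1-u^2)\}\psi(u).
\]
Adding this to the integrand, we obtain
\[
J=\int_0^1\{(1+u)\Delta_n+(k+2)(1-\Delta_{d,n})\}\,u(1-u)\psi(u)\,du .
\]
The weight $u(1-u)\psi(u)$ is the ${\rm Beta}(k/2,2)$ density times a positive nondecreasing function. The mean of $u$ under it thus lies between $k/(k+4)$ and $1$. The mean of $(1+u)/(k+2)$ lies between $2/(k+4)$ and $2/(k+2)$, which gives both assertions.

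(iii) For $\delta=0$, the last integral equals $4/k$, which gives the value of $F_n^{\SE}$. Independence of $\xi$ and $W$ gives $F_n^{\PSE}\ge E\xi^2=c_n=F_n^{\RE}$. The remaining inequality is (i). \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bao, Y. and Kan, R. (2013). On the moments of ratios of quadratic forms in normal random variables. {\it Journal of Multivariate Analysis} 117, 229--245.
\item Baranchik, A. J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report 51, Department of Statistics, Stanford University.
\item Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. {\it Annals of Mathematical Statistics} 41, 642--645.
\item Danilov, D. and Magnus, J. R. (2004). On the harm that ignoring pretesting can cause. {\it Journal of Econometrics} 122, 27--46.
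\item De Luca, G. and Magnus, J. R. (2021). Weak versus strong dominance of shrinkage estimators. Tinbergen Institute Discussion Paper 2021-007/III.
\item Gao, X., Ahmed, S. E. and Feng, Y. (2017). Post selection shrinkage estimation for high-dimensional data analysis. {\it Applied Stochastic Models in Business and Industry} 33, 97--120. arXiv:1603.07277.
\item Huber, N. and Leeb, H. (2012). Shrinkage estimators for prediction out-of-sample: conditional performance. arXiv:1209.0899.
\item James, W. and Stein, C. (1961). Estimation with quadratic loss. {\it Proceedings of the Fourth Berkeley Symposium} 1, 361--379.
\item Judge, G. G. and Bock, M. E. (1978). {\it The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics}. North-Holland.
\item Magnus, J. R. and Durbin, J. (1999). Estimation of regression coefficients of interest when other regression coefficients are of no interest. {\it Econometrica} 67, 639--643.
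\item Rao, C. R. and Shinozaki, N. (1978). Precision of individual estimators in simultaneous estimation of parameters. {\it Biometrika} 65, 23--30.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Annals of Statistics} 9, 1135--1151.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\it Journal of the Royal Statistical Society, Series B} 58, 267--288.
\item Y\"uzba\c{s}{\i}, B. (2026). Max-test-calibrated Stein shrinkage with honest submodel selection in ultra-high-dimensional regression. arXiv:2609.23070.
\item Y\"uzba\c{s}{\i}, B., Arashi, M. and Ahmed, S. E. (2017). Shrinkage estimation strategies in generalized ridge regression models under low/high-dimension regime. arXiv:1707.02331.
\end{list}

\end{document}
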